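\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}

\newcommand{\tf}{t_\mathrm{f}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\condT}{\textup{(T$_\alpha$)}}
\newcommand{\condR}{\textup{(R$_\alpha$)}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Lipschitz Value Functions without Slater's Condition]{Lipschitz Value Functions
in Mixed-Integer Optimal Control without Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Parametric optimal control; mixed-integer optimal control; optimal value function;
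constraint qualification; occupation density; regularization by noise}

\begin{abstract}
We consider mixed-integer optimal control problems on Banach spaces with $M$ pointwise
inequality constraints whose right-hand side is a given continuous function of time, the
profile. If modes can become infeasible, Slater's condition fails and the optimal value may
jump. We characterize the profiles for which the optimal value of every feasible problem with
control constraints, and with data that are $\alpha$-H\"older in time, is nevertheless a
Lipschitz function of the parameters. Almost every continuous profile, in the sense of
prevalence, has this property, even for constraints that depend on the state. Neither convexity
nor linearity is needed. For fractional Brownian profiles the critical Hurst index is
$\min\{\alpha,1/M\}$.
\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with the sensitivity of optimal control problems with continuous and
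discrete decisions when a discrete mode is not always available. A machine with a minimum load,
for instance, can only run while the power supply exceeds that load. The constraints then have
the form $g\le b(t)$, where $g$ depends on the controls and on uncertain parameters and where
$b$ is a given function of time, which we call the \emph{profile}. We ask whether a property of
the profile alone can guarantee that the optimal value depends Lipschitz continuously on the
parameters.

Results of this type usually rest on a constraint qualification \cite{BonnansShapiro}. In
mixed-integer programming its role is to prevent parts of the feasible set from disappearing
\cite{Williams,Gugat}. For mixed-integer optimal control with linear dynamics, convex costs and
convex control constraints, Gugat and Hante \cite{GugatHante} prove local Lipschitz continuity
of the optimal value, provided that \emph{every} integer control admits a Slater point with a
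uniform margin; see also \cite{Hante}. This excludes that any mode is ever unavailable.
Continuity of the value for parametric evolution inclusions is studied in \cite{PRR,DMZ}. For
smooth or semialgebraic programs, constraint qualifications hold after almost every constant
shift of the right-hand side \cite{SpingarnRockafellar,BHP}. In a parametric problem, however,
such a shift may just move a jump to another parameter. The next example indicates that
profiles which vary in time can do more.

\begin{example}\label{ex:intro}
For a continuous $b\ge0$ and a minimum load $\lambda>0$, consider
\begin{equation*}
\left.\begin{array}{l}
\text{minimize}~y(\tf)~\text{subject to}\\
\quad \dot y(t)=-v(t),\quad y(0)=0,\\
\quad \lambda v(t)\le b(t),\quad v(t)\in\{0,1\}\quad\text{for a.\,e.}~t\in(0,\tf).
\end{array}\right\}
\end{equation*}
The optimal value is $\nu(\lambda)=-|\{t:b(t)\ge\lambda\}|$. It jumps if $b$ is a positive
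constant. If $b$ is differentiable and has a positive interior maximum, $\nu$ is not Lipschitz
continuous. But if $b$ is a Brownian path, shifted so as to be nonnegative, then $\nu$ is
continuously differentiable, and $\nu'$ is the local time of $b$ \cite{GemanHorowitz}.
\end{example}

We show that a sufficiently irregular profile yields Lipschitz continuity for a whole class of
problems at once, with semilinear dynamics, nonconvex costs and constraints, and infinitely many
parameters. For control constraints, Theorem~\ref{thm:criterion} gives a necessary and sufficient
condition on $b$. Under a stronger condition, Theorem~\ref{thm:joint} also covers constraints
that depend on the state. Theorem~\ref{thm:typical} shows that almost every continuous profile
satisfies both conditions, and it determines the critical Hurst index for fractional Brownian
motion. Unlike \cite{GugatHante}, we need some H\"older regularity in time and constraints that
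act pointwise in time. The latter restriction cannot be removed (Remark~\ref{rem:nonlocal}).

That an irregular path can regularize a problem through its occupation measure is known from the
theory of differential equations \cite{Davie,CatellierGubinelli,HarangPerkowski}, and the use of
prevalence in that context is due to \cite{GaleatiGubinelli}. For one Brownian profile, our
criterion amounts to the boundedness of local times on H\"older curves, for which Bass and Burdzy
\cite{BassBurdzy} identified the critical exponent $1/2$. To our knowledge, irregularity has not
been used before as a substitute for a constraint qualification.

\section{Setting and Preliminaries}
Let $I=[0,\tf]$ and let $A$ generate a strongly continuous semigroup $T(\cdot)$ on a real Banach
space $Y$. The ordinary control $u$ takes values in a separable metric space $U$ and the integer
control $v$ in a finite set $\Vcal$. We fix a nonempty set $W\subset U\times\Vcal$ and call any
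measurable map $w=(u,v)\colon I\to W$ a \emph{control}. The parameter $\lambda$ ranges over an
arbitrary subset $\Lambda$ of a Banach space. For a profile $b\in C(I;\RR^M)$, let $\nu(\lambda)$
be the infimum in the problem
\begin{equation}\label{eq:miocp}
\left.\begin{array}{l}
\text{minimize}~\varphi(\lambda,y)~\text{subject to}\\
\quad \dot y(t)=Ay(t)+f(\lambda,t,y(t),w(t)),\quad y(0)=y_0(\lambda),\\
\quad g(\lambda,t,y(t),w(t))\le b(t)\quad\text{for a.\,e.}~t\in I.
\end{array}\right\}
\end{equation}
The state equation is understood in the mild sense. Running costs are included by appending a
scalar component to the state.

We write $|\cdot|$ for norms and for the Lebesgue measure. On $\RR^M$ we use the maximum norm and
the componentwise order. For $\beta\in\RR^M$ and $x\in\RR$ we abbreviate $\beta+(x,\dots,x)$ by
$\beta+x$. The letter $J$ denotes a compact subinterval of $I$, and $\alpha\in(0,1]$ is a given
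exponent.

\begin{assumption}\label{ass:data}
There are $L\ge1$ and $Y_0\subset Y$ with the following properties.
\begin{enumerate}
\item[(i)] For every $\lambda$ and every control, the state equation has a unique mild solution
$y\in C(I;Y)$, and $y$ takes values in $Y_0$.
\item[(ii)] On $\Lambda\times I\times Y_0\times W$ we have $|f|\le L$, and both $\psi=f$ and
$\psi=g$ are continuous and satisfy
\[
|\psi(\lambda,t,y,\omega)-\psi(\lambda',t',y',\omega)|
\le L\bigl(|\lambda-\lambda'|+|t-t'|^\alpha+|y-y'|\bigr).
\]
\item[(iii)] The maps $y_0\colon\Lambda\to Y$ and $\varphi\colon\Lambda\times C(I;Y_0)\to\RR$ are
Lipschitz continuous with constant $L$.
\item[(iv)] For $t\in I$ we have $\|T(t)\|\le L$, and $|T(t)x-x|\le Lt^\alpha$ whenever $x$ is a
value of $y_0$, or of $f$ on the set in (ii).
\end{enumerate}
\end{assumption}

Condition (iv) is trivial for $A=0$. It holds if the values in question are bounded in $D(A)$ or,
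for analytic semigroups, in the domain of the fractional power of order $\alpha$ \cite{Pazy}.

\begin{assumption}\label{ass:feasible}
For every $\lambda\in\Lambda$ there is a control $w_\lambda$ such that, for almost every $t$, we
have $g(\lambda,t,y,w_\lambda(t))\le b(t)$ for all $y\in Y_0$.
\end{assumption}

If $g$ does not depend on $y$, this just says that \eqref{eq:miocp} is feasible. In general one
may think of $w_\lambda$ as switching everything off. No margin is required. Under the two
assumptions $\nu$ is finite.

\begin{lemma}\label{lem:frozen}
Let Assumption~\ref{ass:data} hold, let $y$ be the state for some $\lambda$ and some control, and
set
\begin{equation}\label{eq:FG}
F(t,\omega)=f(\lambda,t,y(t),\omega),\qquad G(t,\omega)=g(\lambda,t,y(t),\omega).
\end{equation}
There is a constant $C$, depending only on $L$, $\alpha$ and $\tf$, such that for all
$s\le t\le r$ in $I$ and all $\omega\in W$
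\[
|G(t,\omega)-G(s,\omega)|+|T(r-t)F(t,\omega)-T(r-s)F(s,\omega)|\le C(t-s)^\alpha .
\]
\end{lemma}
\begin{proof}
The variation of constants formula and (iv) give
$|T(t-s)y(s)-y(s)|\le L^2(1+\tf)(t-s)^\alpha$ and $|y(t)-T(t-s)y(s)|\le L^2(t-s)$. Hence $y$, and
by (ii) also $F$ and $G$, are uniformly $\alpha$-H\"older in time. The second term is at most
$L|F(t,\omega)-F(s,\omega)|+L|F(s,\omega)-T(t-s)F(s,\omega)|$, and (iv) applies again.
\end{proof}

We will estimate the effect of tightening the constraints by duality. The Hamiltonians that occur
belong to the following class.

\begin{definition}\label{def:H}
For $N\ge1$, let $\Hcal_N(J)$ be the set of Borel functions $h\colon J\times\RR^M\to[-N,N]$ that
are nondecreasing in the second argument and for which there is a nondecreasing
$\pi\colon J\to[0,N]$ with
\begin{equation}\label{eq:H}
h(t,\beta)\le h(s,\beta+N|t-s|^\alpha)+N|t-s|^\alpha+|\pi(t)-\pi(s)|
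\end{equation}
for all $s,t\in J$ and $\beta\in\RR^M$. Let $\Hcal^0_N(J)$ be the subset where one can take
$\pi=0$. For $\delta>0$ we put
\[
D_J(h,\delta)=\int_J \bigl(h(t,b(t)+\delta)-h(t,b(t)-\delta)\bigr)\,dt .
\]
\end{definition}

The next lemma is based on the classical convexity of set-valued integrals \cite{Aumann}.

\begin{lemma}\label{lem:tighten}
Let $X$ be a Banach space, $N\ge1$ and $\delta>0$. Let $G\colon J\times W\to\RR^M$ and
$K\colon J\times W\to X$ be continuous in $\omega$ and piecewise continuous in $t$, with
$|K|\le N$ and $|G(t,\omega)-G(s,\omega)|\le N|t-s|^\alpha$. Suppose that for each $\xi\in X^*$
with $|\xi|\le1$ there is a nondecreasing $\pi_\xi\colon J\to[0,N]$ such that
\begin{equation}\label{eq:K}
|\langle\xi,K(t,\omega)-K(s,\omega)\rangle|\le N|t-s|^\alpha+|\pi_\xi(t)-\pi_\xi(s)|
\end{equation}
for all $s,t,\omega$. Let $D>0$ be an upper bound for $D_J(\cdot,\delta)$ on $\Hcal_N(J)$, or only
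on $\Hcal_N^0(J)$ if all $\pi_\xi$ vanish. Let $w$ and $\bar w$ be controls with
$G(t,w(t))\le b(t)$ a.\,e.\ on $J$. Then there is a control $\tilde w$ on $J$ such that
\begin{equation}\label{eq:alternative}
\tilde w(t)=\bar w(t)\quad\text{or}\quad G(t,\tilde w(t))\le b(t)-\delta
\qquad\text{for each}~t\in J,
\end{equation}
and
\begin{equation}\label{eq:close}
\Bigl|\int_J \bigl(K(t,\tilde w(t))-K(t,w(t))\bigr)\,dt\Bigr|\le4ND .
\end{equation}
\end{lemma}
\begin{proof}
Equip $X\times\RR$ with the maximum of the two norms. Let $\mathcal R$ be the set of all points
\[
\Bigl(\int_{J\setminus E}K(t,\tilde w(t))\,dt,\;|E|\Bigr),
\]
where $E\subset J$ and $\tilde w\colon J\setminus E\to W$ are measurable and
$G(t,\tilde w(t))\le b(t)-\delta$ on $J\setminus E$. The choice $E=J$ shows that
$\mathcal R\ne\emptyset$. Given two pairs $(E,\tilde w)$, use them alternately on $2n$
subintervals of $J$ of equal length. As $n\to\infty$, the resulting points of $\mathcal R$ tend
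to the midpoint of the two given ones, as one sees by approximating the integrands in $L^1$ by
continuous functions. So the closure of $\mathcal R$ is convex.

Let $(\omega_j)$ be a dense sequence in $W$. For $\zeta=(\xi,c)\in X^*\times\RR$ with
$|\xi|+|c|\le1$ define
\[
h(t,\beta)=\sup\bigl(\{c\}\cup\{\langle\xi,K(t,\omega_j)\rangle:G(t,\omega_j)\le\beta\}\bigr).
\]
Since $G(t,\omega_j)\le\beta$ implies $G(s,\omega_j)\le\beta+N|t-s|^\alpha$, we have
$h\in\Hcal_N(J)$ with $\pi=\pi_\xi$. Put $p=(\int_JK(t,w(t))\,dt,0)$. By continuity in $\omega$,
\[
\langle\zeta,p\rangle\le\int_Jh(t,b(t)+\delta)\,dt .
\]
On the other hand, choose at each time the best among the option $t\in E$ and those of
$\omega_1,\dots,\omega_n$ that satisfy $G(t,\omega_j)\le b(t)-\delta$. Monotone convergence gives
\[
\sup_{q\in\mathcal R}\,\langle\zeta,q\rangle\ge\int_Jh(t,b(t)-\delta)\,dt .
\]
By the Hahn--Banach theorem, $\operatorname{dist}(p,\mathcal R)\le D$. Take a pair $(E,\tilde w)$
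whose point is within $2D$ of $p$, and set $\tilde w=\bar w$ on $E$. As $|E|\le2D$, the left-hand
side of \eqref{eq:close} is at most $2D+2ND$.
\end{proof}

\section{Perturbation of control constraints}\label{sec:control}
In this section $g$ does not depend on $y$, and $\varphi$ depends on $y$ only through $y(\tf)$,
which still allows for running costs. We then speak of a \emph{problem with control constraints}.

\begin{definition}\label{def:T}
Let $\Zcal_N$ be the set of functions $z\colon I\times\RR^M\to\RR$ that are nondecreasing in the
second argument and satisfy
\[
z(t,\beta+x)=z(t,\beta)+x\quad(x\in\RR),\qquad |z(t,\beta)-z(s,\beta)|\le N|t-s|^\alpha .
\]
The profile $b$ satisfies the \emph{transversality condition} \condT\ if for every $N$ there is a
constant $C_N$ such that
\begin{equation}\label{eq:T}
|\{t\in I:|z(t,b(t))|\le\delta\}|\le C_N\,\delta\quad\text{for all}~z\in\Zcal_N,~\delta>0 .
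\end{equation}
\end{definition}

One may read $z(t,\beta)$ as the margin by which a supply $\beta$ exceeds some requirement at time
$t$. Slater's condition keeps such margins away from zero, whereas \condT\ only limits the time
they spend near zero. For $M=1$ it says that $b$ stays within $\delta$ of any $\alpha$-H\"older
curve for a total time $O(\delta)$, uniformly over curves with bounded H\"older constant.

\begin{lemma}\label{lem:layer}
If \condT\ holds, then for every $N$ there is a constant $C$ with $D_I(h,\delta)\le C\delta$ for
all $h\in\Hcal_N^0(I)$ and $\delta>0$.
\end{lemma}
\begin{proof}
Since $D_I(h,\delta)\le2N\tf$, we may assume $\delta\le1$. The function
$\hat h(t,\beta)=h(t,\beta)+\beta_1$ is nondecreasing in $\beta$, and \eqref{eq:H} gives
$\hat h(t,\beta)\le\hat h(s,\beta+N|t-s|^\alpha)$. Therefore, for each $c\in\RR$,
\[
z_c(t,\beta)=\sup\{x\in\RR:\hat h(t,\beta-x)>c\}
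\]
is finite and belongs to $\Zcal_N$. If $\hat h(t,b(t)-\delta)\le c<\hat h(t,b(t)+\delta)$, then
$|z_c(t,b(t))|\le\delta$ and $|c|\le c_0:=N+\max_I|b|+1$. By Fubini's theorem and \eqref{eq:T},
$D_I(h,\delta)\le D_I(\hat h,\delta)\le 2c_0C_N\delta$.
\end{proof}

\begin{theorem}\label{thm:criterion}
For $b\in C(I;\RR^M)$ the following statements are equivalent.
\begin{enumerate}
\item[(a)] For every problem with control constraints that satisfies Assumptions~\ref{ass:data}
and~\ref{ass:feasible}, the optimal value $\nu$ is Lipschitz continuous on $\Lambda$.
\item[(b)] The profile $b$ satisfies \condT.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (b). Let $\lambda\ne\tilde\lambda$, let $w$ be admissible for $\lambda$ with state $y$, and
define $F,G$ by \eqref{eq:FG}. Take $X=Y\times L^1(I;Y)$ and
\[
K(t,\omega)=\bigl(T(\tf-t)F(t,\omega),\;\chi_{[t,\tf]}(\cdot)\,T(\cdot-t)F(t,\omega)\bigr).
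\]
By Lemma~\ref{lem:frozen}, $K$ is bounded and $\alpha$-H\"older in $t$. So Lemma~\ref{lem:tighten}
applies on $I$ with $\pi_\xi=0$ and with $N$ depending only on $L,\alpha,\tf$. We use it with
$\bar w=w_{\tilde\lambda}$, $\delta=L|\lambda-\tilde\lambda|$ and the bound $D=C\delta$ from
Lemma~\ref{lem:layer}. By \eqref{eq:alternative} and (ii), the resulting control $\tilde w$ is
admissible for $\tilde\lambda$. By \eqref{eq:close}, the function
\[
R(r)=\int_0^rT(r-t)\bigl(F(t,\tilde w(t))-F(t,w(t))\bigr)\,dt
\]
satisfies $|R(\tf)|+\int_I|R|\le C|\lambda-\tilde\lambda|$. Here and below $C$ depends only on
$b,L,\alpha,\tf$. If $\tilde y$ is the state for $\tilde\lambda$ and $\tilde w$, then
\[
|\tilde y(r)-y(r)|\le C|\lambda-\tilde\lambda|+|R(r)|+L^2\int_0^r|\tilde y(t)-y(t)|\,dt .
\]
Gronwall's inequality first bounds $\int_I|\tilde y-y|$, and hence also $|\tilde y(\tf)-y(\tf)|$,
by $C|\lambda-\tilde\lambda|$. Thus
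$\nu(\tilde\lambda)\le\varphi(\lambda,y)+C|\lambda-\tilde\lambda|$. Taking the infimum over $w$
and exchanging the two parameters proves (a).

Assume (a) and fix $N$. Let $U=b(I)$, $\Vcal=\{0,1\}$ and $W=U\times\Vcal$. The functions in
$\Zcal_N$ are $1$-Lipschitz in $\beta$, so their restrictions form a set
$\Lambda\subset C(I\times U)$. Minimize $y(\tf)$ subject to $\dot y=-v$, $y(0)=0$, with the
constraint function
\[
g(z,t,u,1)=u-z(t,u),\qquad g(z,t,u,0)=-\max\nolimits_I|b|\cdot(1,\dots,1).
\]
Both assumptions hold. If $u-z(t,u)\le b(t)$, then $0=z(t,u-z(t,u))\le z(t,b(t))$. Conversely, if
$z(t,b(t))\ge0$, then $(u,v)=(b(t),1)$ is feasible at time $t$. Hence
$\nu(z)=-|\{t:z(t,b(t))\ge0\}|$. The left-hand side of \eqref{eq:T} is therefore at most
$\nu(z-2\delta)-\nu(z+\delta)$, and (b) follows.
\end{proof}

\begin{remark}\label{rem:rough}
Condition \condT\ forces each component $b_k$ to be nowhere differentiable. Otherwise
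\eqref{eq:T} fails for $z(t,\beta)=\beta_k-b_k(t_*)-b_k'(t_*)(t-t_*)$ as $\delta\to0$.
\end{remark}

\begin{remark}\label{rem:nonlocal}
No profile can do the same for constraints that couple different times. In
Example~\ref{ex:intro} with $b>0$, require that $\{v=1\}$ be a union of intervals of length at
least $d\in(0,\tf)$, and let $\lambda_*=\max_t\min_{[t,t+d]}b$. Then $\nu(\lambda_*)\le-d$, while
$\nu(\lambda)=0$ for $\lambda>\lambda_*$.
\end{remark}

\section{Joint perturbations with state-dependent constraints}\label{sec:joint}
If the availability of a mode depends on the state, a perturbation of the initial data alone can
produce a jump. For instance, maximize $y(\tf)$ for $\dot y=v\in\{0,1\}$, $y(0)=\lambda$, where
$v=1$ is allowed only while $-y(t)\le b(t)$. Let $b\in C^1(I)$ satisfy $|b'|<1$ and attain its
maximum at $t_*<\tf$. For $\lambda<-b(t_*)$ the state cannot move, whereas for $\lambda=-b(t_*)$
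one can take $v=1$ on $[t_*,\tf]$. So there is a jump for an open set of smooth profiles. We
exclude such behavior by a condition on occupation densities.

\begin{definition}\label{def:R}
The profile $b$ satisfies the \emph{roughness condition} \condR\ if there are $a\in[0,\alpha)$,
$\eta\in(0,1]$, $\gamma>0$ and $C_b>0$ with
\begin{equation}\label{eq:exponents}
\gamma+Ma+\alpha\eta>1
\end{equation}
such that $|b(t)-b(s)|\le C_b|t-s|^a$ on $I$ and such that, for every $J$, the image of the
Lebesgue measure on $J$ under $b$ has a density $\ell_J$ with
\begin{equation}\label{eq:density}
|\ell_J(\beta)-\ell_J(\beta')|\le C_b\,|J|^\gamma\,|\beta-\beta'|^\eta,
\qquad\beta,\beta'\in\RR^M .
\end{equation}
\end{definition}

For $a=0$, \eqref{eq:exponents} is a Young-type condition as in
\cite{CatellierGubinelli,HarangPerkowski}. The additional term $Ma$ will allow us to reach the
critical Hurst index. The following lemma is the central estimate of the paper.

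\begin{lemma}\label{lem:key}
Suppose that \condR\ holds. Then there is $\theta>0$, and for every $N$ a constant $C$, such that
\[
D_J(h,\delta)\le C|J|^\theta\delta\qquad\text{for all}~J,~h\in\Hcal_N(J),~\delta>0 .
\]
\end{lemma}
\begin{proof}
Choose $\alpha'\in(a,\alpha)$ so close to $\alpha$ that
\[
\theta:=\min\{\gamma+Ma+\alpha'\eta-1,\;\alpha-\alpha'\}>0 .
\]
Longer intervals can be split into boundedly many pieces, so we may assume $|J|\le\tau_*$, with
$\tau_*\le1$ to be fixed below. Divide $J$ into $2^n$ intervals of length $\tau_n=2^{-n}|J|$, and
let $[t]_n$ be the left endpoint of the one containing $t$. For $x\in\RR$ set
\[
\Phi(x)=\int_Jh(t,b(t)+x)\,dt,\qquad\Phi_n(x)=\int_Jh([t]_n,b(t)+x)\,dt .
\]
These functions are nondecreasing. We bound the slopes of $\Phi_n$ inductively.

\emph{Step 1: the slope of $\Phi_n$ varies slowly.} Let $J_i$ be the intervals of generation $n$,
with left endpoints $t_i$, and let $h_i=h(t_i,\cdot)$. The sum $\mu_i$ of the distributional
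partial derivatives of $h_i$ is a nonnegative measure. For the open cube $Q$ with center $\beta$
and side length $2r$, integration along the coordinate lines gives
\begin{equation}\label{eq:mass}
\mu_i(Q)\le M(2r)^{M-1}\bigl(h_i(\beta+r)-h_i(\beta-r)\bigr).
\end{equation}
We have $\Phi_n(x)=\sum_i\int h_i(\beta)\,\ell_{J_i}(\beta-x)\,d\beta$, and each $\ell_{J_i}$ is
continuous with compact support. Approximating it uniformly by test functions, we see that
$\Phi_n\in C^1(\RR)$ with
\[
\Phi_n'(x)=\sum_i\int\ell_{J_i}(\beta-x)\,d\mu_i(\beta).
\]
By \eqref{eq:mass}, $m_n:=\sup\Phi_n'$ is finite.

Put $\varepsilon_n=\tau_n^{\alpha'}\le\tau_n^a$ and $r=(C_b+2)\tau_n^a$, and let
$|x'-x|\le\varepsilon_n$. Both $\ell_{J_i}(\cdot-x)$ and $\ell_{J_i}(\cdot-x')$ vanish outside the
open cube $Q_i$ with center $b(t_i)+x$ and side length $2r$. Since $|b(t)-b(t_i)|\le r$ on $J_i$,
monotonicity yields
\begin{multline*}
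\tau_n\sum_i\bigl(h_i(b(t_i)+x+r)-h_i(b(t_i)+x-r)\bigr)\\
\le\Phi_n(x+2r)-\Phi_n(x-2r)\le4r\,m_n .
\end{multline*}
Together with \eqref{eq:density} and \eqref{eq:mass} this gives
\[
|\Phi_n'(x')-\Phi_n'(x)|\le C_b\tau_n^\gamma\varepsilon_n^\eta\sum_i\mu_i(Q_i)
\le C_1\tau_n^{\gamma+\alpha'\eta+Ma-1}m_n\le C_1\tau_n^\theta m_n,
\]
where $C_1$ depends only on $C_b$ and $M$. Fix $\tau_*$ such that $C_1\tau_*^\theta\le1/2$.
Considering points $x$ where $\Phi_n'(x)$ is close to $m_n$, we obtain
\begin{equation}\label{eq:slope}
(1-C_1\tau_n^\theta)\,m_n
\le\sup_x\frac{\Phi_n(x+\varepsilon_n)-\Phi_n(x)}{\varepsilon_n}.
\end{equation}

\emph{Step 2: comparison of two generations.} Let $\rho_n=N\tau_n^\alpha$ and let $\Psi$ be either
$\Phi_{n+1}$ or $\Phi$. The times $t$, $[t]_n$ and $[t]_{n+1}$ lie in the same interval of
generation $n$, and the oscillations of $\pi$ on these intervals add up to at most $N$. Since
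$|J|\rho_n+N\tau_n\le2\rho_n$, integrating \eqref{eq:H} gives
\[
\Phi_n(x-\rho_n)-2\rho_n\le\Psi(x)\le\Phi_n(x+\rho_n)+2\rho_n .
\]
Consequently
\begin{equation}\label{eq:compare}
\Psi(x')-\Psi(x)\le m_n(x'-x+2\rho_n)+4\rho_n\qquad\text{for}~x\le x' .
\end{equation}
Now $\rho_n/\varepsilon_{n+1}\le2N\tau_n^\theta$. So \eqref{eq:slope} for $n+1$ and
\eqref{eq:compare} for $\Psi=\Phi_{n+1}$ imply
\[
m_{n+1}\le(1+C\tau_n^\theta)\,m_n+C\tau_n^\theta .
\]
For $n=0$, \eqref{eq:slope} and $|\Phi_0|\le N|J|$ give $m_0\le4N|J|^{1-\alpha'}\le4N|J|^\theta$.
Since $\sum_n\tau_n^\theta\le C|J|^\theta$, we conclude that $\sup_nm_n\le C|J|^\theta$. Finally,
let $n\to\infty$ in \eqref{eq:compare} with $\Psi=\Phi$, $x'=\delta$ and $x=-\delta$.
\end{proof}

The factor $|J|^\theta$ lets us absorb the feedback of the state on the constraints. We obtain an
estimate of Filippov's type \cite{Filippov}, although the set of admissible velocities may depend
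discontinuously on the state and on the parameter.

\begin{theorem}\label{thm:joint}
Let $b$ satisfy \condR\ and let Assumptions~\ref{ass:data} and~\ref{ass:feasible} hold. There is a
constant $C$, depending only on $b$, $L$, $\alpha$ and $\tf$, with the following property. For all
$\lambda,\tilde\lambda\in\Lambda$ and every admissible trajectory $y$ for $\lambda$, there is an
admissible trajectory $\tilde y$ for $\tilde\lambda$ with
$\max_I|\tilde y-y|\le C|\lambda-\tilde\lambda|$. In particular,
\[
|\nu(\lambda)-\nu(\tilde\lambda)|\le L(1+C)\,|\lambda-\tilde\lambda|
\qquad\text{for all}~\lambda,\tilde\lambda\in\Lambda .
\]
\end{theorem}
\begin{proof}
Let $\lambda\ne\tilde\lambda$, let $w$ be an admissible control generating $y$, and define $F,G$
by \eqref{eq:FG}. We first claim that for every $J=[s,s']$ and $\delta>0$ there is a control
$\tilde w$ on $J$ that satisfies \eqref{eq:alternative} with $\bar w=w_{\tilde\lambda}$ and for
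which
\begin{equation}\label{eq:residual}
\max_J|R|\le C_2|J|^\theta\delta,\qquad
R(r):=\int_s^rT(r-t)\bigl(F(t,\tilde w(t))-F(t,w(t))\bigr)\,dt,
\end{equation}
where $C_2$ depends only on $b,L,\alpha,\tf$.

Take a grid $s=r_0<r_1<\dots<r_n=s'$, the space $X=Y^n$ with the maximum norm, and
\[
K(t,\omega)=\bigl(\chi_{[s,r_i]}(t)\,T(r_i-t)F(t,\omega)\bigr)_{i=1}^n .
\]
The unit ball of $X^*$ consists of the tuples $\xi=(\xi_i)$ with $\sum_i|\xi_i|\le1$. By
Lemma~\ref{lem:frozen}, \eqref{eq:K} holds with $\pi_\xi(t)=L^2\sum_{i:\,r_i<t}|\xi_i|$ and with
an $N$ that depends only on $L,\alpha,\tf$, and not on the grid. Lemmas~\ref{lem:tighten}
and~\ref{lem:key} give a control $\tilde w$ with $|R(r_i)|\le C|J|^\theta\delta$ for all $i$. For
$r\in[r_i,r_{i+1}]$ we have $|R(r)|\le L|R(r_i)|+2L^2(r_{i+1}-r_i)$. A grid of mesh size at most
$|J|^\theta\delta$ thus proves the claim.

Now divide $I$ into $n_0$ intervals $J$ of equal length, with $n_0$ so large that
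\[
L^2|J|\le1/2\qquad\text{and}\qquad4LC_2|J|^\theta\le1 .
\]
We construct $\tilde w$ and its state $\tilde y$ for the parameter $\tilde\lambda$ on one interval
after the other. Suppose that they are defined up to the left endpoint $s$ of $J$. Put
$d=|\lambda-\tilde\lambda|+|\tilde y(s)-y(s)|$ and continue $\tilde w$ on $J$ by the claim with
$\delta=4L^2d$. For $r\in J$,
\begin{align*}
\tilde y(r)-y(r)={}&T(r-s)\bigl(\tilde y(s)-y(s)\bigr)+R(r)\\
&+\int_s^rT(r-t)\bigl(f(\tilde\lambda,t,\tilde y(t),\tilde w(t))-F(t,\tilde w(t))\bigr)\,dt .
\end{align*}
Hence $d'=|\lambda-\tilde\lambda|+\max_J|\tilde y-y|$ satisfies
\[
d'\le Ld+C_2|J|^\theta\delta+L^2|J|\,d'\le2Ld+d'/2,
\]
that is, $d'\le4Ld$. At the times where $G(t,\tilde w(t))\le b(t)-\delta$ we get
\[
g(\tilde\lambda,t,\tilde y(t),\tilde w(t))\le b(t)-\delta+Ld'\le b(t).
\]
At the remaining times $\tilde w=w_{\tilde\lambda}$, and the constraint holds almost everywhere by
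Assumption~\ref{ass:feasible}. After $n_0$ steps we have an admissible trajectory with
$\max_I|\tilde y-y|\le(4L)^{n_0}(1+L)|\lambda-\tilde\lambda|$. The estimate for $\nu$ follows from
(iii) and symmetry.
\end{proof}

In view of Theorem~\ref{thm:criterion}, this also shows that \condR\ implies \condT.

\section{Typical profiles}\label{sec:typical}
It remains to see which profiles satisfy our conditions. Let $B\colon\RR\to\RR^M$ be a fractional
Brownian motion with Hurst index $H\in(0,1)$ and any amplitude $\sigma>0$. Its components are
independent, continuous, centered Gaussian processes with $B_k(0)=0$ and
$\Var(B_k(t)-B_k(s))=\sigma^2|t-s|^{2H}$. The paths are locally H\"older continuous with every
exponent below $H$. We use local nondeterminism \cite{Berman,Pitt} in the following form: for
every $n$ there is $c_n>0$ such that
\begin{equation}\label{eq:LND}
\Var\sum_{j=1}^n\zeta_j\cdot\bigl(B(t_j)-B(t_{j-1})\bigr)
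\ge c_n\sum_{j=1}^n|\zeta_j|^2(t_j-t_{j-1})^{2H}
\end{equation}
for all $0=t_0<t_1<\dots<t_n$ and $\zeta_j\in\RR^M$. The next lemma is Berman's classical moment
argument. We include it because we need it with an arbitrary drift.

\begin{lemma}\label{lem:density}
Let $b_0\in C(I;\RR^M)$ and let $\eta_1\in(0,1]$ satisfy $H(M+2\eta_1)<1$. Let $0<\eta<\eta_1$ and
$0<\gamma<\gamma_1:=1-H(M+\eta_1)$. Then, almost surely, $b=b_0+B$ has occupation densities
satisfying \eqref{eq:density} for some $C_b$ and all $J$.
\end{lemma}
\begin{proof}
Let $\ell^k_J(\beta)=\int_J\phi_k(\beta-b(t))\,dt$, where $\phi_k$ is a standard mollifier
supported in the ball of radius $1/k$. For even $n$, Fourier inversion shows that
$\mathbb E|\ell^k_J(\beta)-\ell^k_J(\beta')|^n$ is at most
\[
C|\beta-\beta'|^{n\eta_1}\int_{J^n}\int_{\RR^{Mn}}\prod_{j}|\xi_j|^{\eta_1}
\exp\Bigl(-\tfrac12\Var\sum_j\xi_j\cdot B(t_j)\Bigr)\,d\xi\,dt,
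\]
because $b_0$ only contributes a factor of modulus one. Order the times and substitute
$\zeta_j=\xi_j+\dots+\xi_n$. As $\xi_j=\zeta_j-\zeta_{j+1}$ with $\zeta_{n+1}=0$, the product is
bounded by a sum of terms $\prod_j|\zeta_j|^{p_j\eta_1}$ with $p_j\in\{0,1,2\}$ and
$\sum_jp_j=n$. By \eqref{eq:LND}, the inner integral of such a term is at most
$C\prod_j(t_j-t_{j-1})^{-H(M+p_j\eta_1)}$. All exponents exceed $-1$, and
$t_1-t_0\ge t_1-\min J$. Hence, uniformly in $k$,
\[
\mathbb E|\ell^k_J(\beta)-\ell^k_J(\beta')|^n\le C|\beta-\beta'|^{n\eta_1}|J|^{n\gamma_1}.
\]
Fix a cube $Q$, let $[\,\cdot\,]_\eta$ be the H\"older seminorm on $Q$, and take $n$ large. We
apply Kolmogorov's criterion \cite[Theorem~I.2.1]{RevuzYor} first in $\beta$, which gives
$\mathbb E[\ell^k_J]_\eta^n\le C|J|^{n\gamma_1}$, and then to $t\mapsto\ell^k_{[0,t]}$ with this
seminorm. It follows that $Z_k=\sup_J|J|^{-\gamma}[\ell^k_J]_\eta$ has expectation bounded in $k$.
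By Fatou's lemma, almost surely $\liminf_kZ_k<\infty$ for each of the cubes $Q=[-j,j]^M$,
$j\in\mathbb N$. One of them contains the supports of all $\ell^k_J$ in its interior. For each
$J$, the Arzel\`a--Ascoli theorem now yields a limit of a subsequence of $(\ell^k_J)$ that
satisfies \eqref{eq:density} with $C_b=\liminf_kZ_k$. This limit is the occupation density.
\end{proof}

For $HM>1$ the range of $B$ is so thin that a nonconvex requirement can be adapted to it. To show
this we use the width function of Alberti, Cs\"ornyei and Preiss \cite{ACP}.

\begin{lemma}\label{lem:transient}
If $HM>1$, then almost surely $b=B|_I$ violates \condT.
\end{lemma}
\begin{proof}
\emph{Step 1: the range has holes in all directions.} The set $\mathcal B=B(\RR)$ is Lebesgue
null, since $B$ is locally H\"older with an exponent larger than $1/M$. For integers $|n|\ge2$,
the probability of $\min_{[n,n+1]}|B|\le\log|n|$ is at most
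\[
\mathbb P\bigl(|B(n)|\le2\log|n|\bigr)+\mathbb P\bigl(\max\nolimits_{[0,1]}|B|>\log|n|\bigr)
\le C(\log|n|)^M|n|^{-HM}.
\]
By the Borel--Cantelli lemma, $|B(t)|\to\infty$ as $|t|\to\infty$, so $\mathcal B$ is almost
surely closed. Its law is invariant under rotations and dilations. Thus
$\mathbb P(e\in\mathcal B)$ is the same for all $e\ne0$, and it is zero by Fubini's theorem.
Therefore $\RR^M\setminus\{0\}$ is covered by open sets $O_1,O_2,\dots$, each of which is disjoint
from $\mathcal B$ with positive probability.

The map $B\mapsto2B(2^{-1/H}\,\cdot)$ preserves the Gaussian law of $B$. It is mixing, because the
covariance of $2^nB_k(2^{-n/H}s)$ and $B_k(t)$ tends to zero for all $s,t$. Hence, almost surely,
for each $i$ there are infinitely many $n$ with $\mathcal B\cap2^{-n}O_i=\emptyset$. By
stationarity of the increments and Fubini's theorem, there is almost surely a compact set
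$E\subset I$ with $|E|>0$ such that $S=b(E)$ has the following property:
\begin{equation}\label{eq:holes}
\text{for all $x\in S$ and all $i$,}\quad S\cap(x+2^{-n}O_i)=\emptyset
\quad\text{for infinitely many $n$.}
\end{equation}

\emph{Step 2: construction of a steep monotone function.} Let $\mathcal C$ be the set of
nondecreasing curves $c\colon\RR\to\RR^M$ with $\sum_kc_k(s)=s$. They are $1$-Lipschitz. For
$c\in\mathcal C$ the set $c^{-1}(S)$ is null. Otherwise it has a density point $s_0$ at which $c$
is differentiable, and $c'(s_0)\ne0$ lies in some $O_i$. There are then $s_n\in c^{-1}(S)$ with
$2^n(s_n-s_0)\to1$. So $c(s_n)\in c(s_0)+2^{-n}O_i$ for all large $n$, contrary to
\eqref{eq:holes}.

Let $S_\delta$ be the closed $\delta$-neighborhood of $S$. The Arzel\`a--Ascoli theorem and the
reverse Fatou lemma give
\[
\varrho(\delta):=\sup_{c\in\mathcal C}|c^{-1}(S_\delta)|\to0\qquad\text{as}~\delta\to0 .
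\]
By the same argument, the nondecreasing function
\[
h_\delta(\beta)=\frac1{\varrho(\delta)}\,\sup_{c\in\mathcal C}
|\{s:c(s)\in S_\delta,~c(s)\le\beta\}|
\]
is upper semicontinuous. It takes values in $[0,1]$, so $h_\delta\in\Hcal_1^0(I)$.

Let $x\in S$ and $c\in\mathcal C$. Follow $c$ as long as $c(s)\le x-\delta$, go straight on to
$x-\delta$, and then continue in the direction $(1,\dots,1)$. If the first part is empty, take the
whole line through $x$ in that direction. The new curve spends an additional parameter length
$2M\delta$ in $S_\delta$ between $x-\delta$ and $x+\delta$. Thus
$h_\delta(x+\delta)-h_\delta(x-\delta)\ge2M\delta/\varrho(\delta)$, and
\[
D_I(h_\delta,\delta)/\delta\ge2M|E|/\varrho(\delta)\to\infty .
\]
By Lemma~\ref{lem:layer}, \condT\ fails.
\end{proof}

Following \cite{HSY}, a Borel set $\mathcal P\subset C(I;\RR^M)$ is called \emph{prevalent} if
there is a random continuous function $Z$ such that, for every $b_0\in C(I;\RR^M)$, we have
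$b_0+Z\in\mathcal P$ almost surely. Prevalent sets are dense, and countable intersections of
prevalent sets are prevalent \cite{HSY}.

\begin{theorem}\label{thm:typical}
\leavevmode
\begin{enumerate}
\item[(a)] If $H<\min\{\alpha,1/M\}$ and $b_0$ is $H$-H\"older continuous, then $b_0+B$ almost
surely satisfies \condR.
\item[(b)] If $H>\min\{\alpha,1/M\}$, then $B$ almost surely violates \condT.
\item[(c)] The profiles that satisfy \condR\ for all $\alpha\in(0,1]$ form a prevalent subset of
$C(I;\RR^M)$. For each such profile, every problem \eqref{eq:miocp} that satisfies
Assumptions~\ref{ass:data} and~\ref{ass:feasible} with some $\alpha$ has a Lipschitz continuous
optimal value function.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Fix $\eta_1\in(0,1]$ with $H(M+2\eta_1)<1$ and use Lemma~\ref{lem:density}. As $a\uparrow H$,
$\eta\uparrow\eta_1$ and $\gamma\uparrow\gamma_1$, the left-hand side of \eqref{eq:exponents}
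tends to $1+(\alpha-H)\eta_1>1$.

(b) If $H>\alpha$, then $z(t,\beta)=\beta_1-B_1(t)$ belongs to some $\Zcal_N$ and violates
\eqref{eq:T}. If $H>1/M$, use Lemma~\ref{lem:transient}.

(c) For fixed $a,\eta,\gamma,C_b$, the profiles in Definition~\ref{def:R} form a closed set, by
the Arzel\`a--Ascoli theorem. Rational values of these numbers suffice, so \condR\ defines a Borel
set. Take $H<\alpha/(M+2)$, $\eta_1=1$ and $a=0$. Since $\gamma_1+\alpha>1$,
Lemma~\ref{lem:density} shows that $b_0+B$ almost surely satisfies \condR, for every continuous
$b_0$. So this Borel set is prevalent. It increases with $\alpha$, and we intersect over
$\alpha=1/n$. The last assertion is Theorem~\ref{thm:joint}.
\end{proof}

In particular, between any continuous profile $b_0$ and $b_0+\varepsilon$ there is a profile as in
(c). Since enlarging the profile preserves Assumption~\ref{ass:feasible}, an arbitrarily small
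relaxation of the constraints, chosen independently of $f$, $g$ and $\varphi$, removes all jumps
of $\nu$.

\section{Example}
We modify the actuator placement problem of \cite{GugatHante}, replacing its dwell-time
restriction by minimum loads and a limited supply.

\begin{example}
Let $\Omega\subset\RR^2$ be a smooth bounded domain and let $\Delta$ be the Dirichlet Laplacian on
$L^2(\Omega)$. Two heaters have nonzero shapes $q_1,q_2\in D((-\Delta)^\alpha)$, and we put
$q_0=0$. The integer control $v\in\{0,1,2\}$ selects one heater or none. With $u\in[0,1]$, the
heating power is $P=p_v+u$ for $v\ne0$ and $P=0$ for $v=0$, where $p_1,p_2\in[0,2]$ are the
minimum loads. A Lipschitz function $\kappa\colon\RR\to[1,2]$ describes losses that depend on the
temperature. For a supply $b\ge0$, consider
\begin{equation*}
\begin{aligned}
&\text{minimize}~\int_0^{\tf}\bigl(|y(t)-\hat y(t)|_{L^2(\Omega)}^2+P(t)^2\bigr)\,dt
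~\text{subject to}\\
&\quad\dot y(t)=\Delta y(t)+P(t)\,q_{v(t)},\qquad y(0)=\bar y,\\
&\quad\kappa\bigl(\langle y(t),q_{v(t)}\rangle\bigr)\,P(t)\le b(t)
\quad\text{for a.\,e.}~t\in I .
\end{aligned}
\end{equation*}
The parameter is $\lambda=(\bar y,\hat y,p_1,p_2)$, with the norm of
$L^2(\Omega)\times C(I;L^2(\Omega))\times\RR^2$. We let $\bar y$ range over a bounded subset of
$D((-\Delta)^\alpha)$ and $\hat y$ over a bounded subset of $C^{0,\alpha}(I;L^2(\Omega))$. After
appending the running cost to the state, Assumption~\ref{ass:data} holds with a large ball $Y_0$.
Assumption~\ref{ass:feasible} holds with $v\equiv0$. The control $v\equiv1$ is infeasible once
$p_1>\min b$, so it has no Slater point.

For a constant supply the value can jump. Let $b\equiv1$, $\kappa\equiv1$, $p_2=2$ and $\bar y=0$.
Let $y_1$ be the state for $v\equiv1$ and $P\equiv1$, and take $\hat y=ky_1$. With
$n_1=\int_I|y_1|^2\,dt>0$, the optimal value is $k^2n_1$ for $p_1>1$ and at most
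$(k-1)^2n_1+\tf$ for $p_1=1$. For large $k$ this is a jump.

In contrast, by Theorems~\ref{thm:joint} and~\ref{thm:typical}, $\nu$ is Lipschitz continuous
jointly in all four parameters for every nonnegative $b$ in a prevalent set. The same holds for
almost every fractional Brownian path with $H<\alpha$, shifted so as to be nonnegative. If the
shapes are characteristic functions of smooth subdomains, any $\alpha<1/4$ can be used. For shapes
in $H^2(\Omega)\cap H_0^1(\Omega)$ we can take $\alpha=1$, and then every Hurst index is allowed.
\end{example}

\section{Conclusion}
For mixed-integer optimal control problems with pointwise constraints, we have shown that
irregularity of the right-hand side in time can replace both Slater's condition and convexity.
For control constraints, the profiles that always yield a Lipschitz continuous optimal value are
exactly those satisfying \condT. The stronger condition \condR\ also covers constraints that
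depend on the state, and it holds for almost every continuous profile. For fractional Brownian
profiles, both conditions hold below the Hurst index $\min\{\alpha,1/M\}$ and both fail above it.

We have not treated the critical index itself. It also remains open whether \condT\ alone suffices
for state-dependent constraints.

\end{document}
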